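\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{microtype}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\title{Convex combinations of firmly nonexpansive mappings\\ as time changes of compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T=(1-\lambda)T_1+\lambda T_2$, $0<\lambda<1$, be a convex combination of two firmly nonexpansive self-mappings of a complete CAT(0) space. We attach to $T$ a composition $S$ of two rescaled mappings, acting on the same space. We show that if $T$ has a fixed point, then the two iterations are asymptotically equivalent, up to an explicit change of variable, with $n$ steps of $T$ corresponding to $\lambda(1-\lambda)n$ steps of $S$. No common fixed point is needed. Hence $T$ converges strongly from every starting point if and only if $S$ does. For projections onto two closed convex sets, $S$ is the method of alternating projections for every $\lambda$, and we obtain an explicit error bound, uniform in time, which holds even if the distance between the sets is not attained. For finitely many mappings with a common fixed point, strong convergence from every starting point depends only on the proportions in which the mappings are used. An example in Hilbert space shows that it does depend on these: it may hold exactly when $\lambda$ is irrational.
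\end{abstract}

\section{Introduction and preliminaries}

There are two basic ways of building an iterative algorithm out of two mappings. One may apply them in turn, or one may apply both to the current point and average the results. Both are classical in Hilbert spaces \cite{BauCom17}, and both make sense in a {\it CAT(0) space}. This is a metric space $(X,d)$ in which any two points $x,y$ are joined by a (necessarily unique) constant-speed geodesic, written $[0,1] \ni t \mapsto (1-t)x+ty$, such that for all $z \in X$,
\begin{equation}
d^2(z,(1-t)x+ty) \leq (1-t)d^2(z,x) + td^2(z,y) - t(1-t)d^2(x,y). \label{cat0}
\end{equation}
We shall use two standard consequences of this (see \cite{Bac14,BerNik08}). First, the distance between two geodesics is a convex function of the parameter, so that
\begin{equation}
d((1-t)x+ty,(1-t)x'+ty') \leq (1-t)d(x,x') + td(y,y'). \label{bus}
\end{equation}
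Second, any four points satisfy the Cauchy--Schwarz inequality
\begin{equation}
|d^2(x',y') - d^2(x',y) - d^2(x,y') + d^2(x,y)| \leq 2d(x,x')d(y,y'). \label{cs}
\end{equation}

\begin{definition}[cf. \cite{AriLeuLop14}]
A self-mapping $T$ of a CAT(0) space $(X,d)$ is {\em firmly nonexpansive} if, for all $x,y \in X$ and $t \in [0,1]$,
$$d(Tx,Ty) \leq d((1-t)x + tTx,(1-t)y+tTy).$$
\end{definition}

Such a mapping has {\it property $(P_2)$} (see \cite{AriLopNic15}), which asks that for all $x,y \in X$,
$$2d^2(Tx,Ty) \leq d^2(x,Ty) + d^2(y,Tx) - d^2(x,Tx) - d^2(y,Ty).$$
By \eqref{cs}, a mapping with property $(P_2)$ is nonexpansive.

The main examples come from optimization. If $X$ is complete and $f : X \to (-\infty,+\infty]$ is proper, convex and lower semicontinuous, the {\it resolvent} $J_f$ sends $x$ to the unique minimizer of $d^2(x,\cdot)+2f$. It is firmly nonexpansive, and for all $x,z \in X$ and $t \in (0,1]$ one has (see \cite{AriLeuLop14} and \cite[Section 2.2]{Bac14})
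\begin{align}
d^2(J_fx,z) &\leq \big(d^2(x,z) + 2f(z)\big) - \big(d^2(x,J_fx) + 2f(J_fx)\big), \label{res-ineq}\\
J_fx &= J_{tf}((1-t)J_fx + tx). \label{res-id}
\end{align}
The resolvent of the indicator function of a nonempty closed convex set $A$ is the metric projection $P_A$. Iterating $P_A \circ P_B$ gives the {\it method of alternating projections}, and iterating $(1-\lambda)P_A + \lambda P_B$ gives the {\it method of averaged projections}.

Write $Fix(T)$ for the fixed point set of $T$. At the level of $\Delta$-convergence, which in Hilbert spaces is weak convergence, compositions and convex combinations obey the same theorem. It is due to Ariza-Ruiz, L\'opez-Acedo and Nicolae for the former and to Sipo\c s for the latter.

\begin{theorem}[cf. {\cite[Theorem 4.2]{AriLopNic15}} and {\cite[Theorem 3.4]{Sip18}}]\label{th-delta}
Let $X$ be a complete CAT(0) space, let $T_1,T_2 : X \to X$ have property $(P_2)$ and let $\lambda \in (0,1)$. Let $T$ be either $T_1 \circ T_2$ or $(1-\lambda)T_1+\lambda T_2$. If $Fix(T) \neq \emptyset$, then every sequence $(T^nx)$ $\Delta$-converges to a fixed point of $T$.
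\end{theorem}

The mappings $T_1$ and $T_2$ need not have a common fixed point here, a situation which is called {\it intermediate feasibility} in \cite{Sip18}. Convergence in the metric is a more delicate matter.

\begin{definition}
A self-mapping $T$ of a metric space $X$ is {\em strongly convergent} if, for every $x \in X$, the sequence $(T^nx)$ converges in the metric of $X$.
\end{definition}

A firmly nonexpansive mapping with a fixed point may fail to have this property, by the example of Genel and Lindenstrauss \cite{GenLin75}. Hundal \cite{Hun04} found a hyperplane and a cone in $\ell^2$ for which alternating projections fail to have it. Bauschke, Matou\v skov\'a and Reich \cite{BauMatRei04} derived from his construction a counterexample for averaged projections, answering a question of Reich; see also the recent paper \cite{BauTun26}.

One would like to know whether this parallel reflects a relation between the two algorithms when they are run on {\it the same} problem. The reduction used in \cite{Sip18} does not tell us. It represents the convex combination as a composition of two other mappings, in a product space whose metric depends on $\lambda$. For two closed subspaces of a Hilbert space, the optimal error bounds of both methods are functions of one angle \cite{ReiZal17}. In the nonlinear case, the closest result that we know of is the following one of Wang and Bauschke, which concerns fixed points. In it, $J_M := (Id+M)^{-1}$.

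\begin{theorem}[cf. {\cite[Theorem 3.8]{WanBau10}}]\label{th-wb}
Let $M_1,M_2$ be maximally monotone operators on a Hilbert space and let $\lambda \in (0,1)$. Then $x \mapsto (1-\lambda)x + \lambda J_{M_2/(1-\lambda)}x$ is a homeomorphism from $Fix(J_{M_1/\lambda} \circ J_{M_2/(1-\lambda)})$ onto $Fix((1-\lambda)J_{M_1} + \lambda J_{M_2})$.
\end{theorem}

{\it Our aim is to show that, for any two firmly nonexpansive self-mappings of a complete CAT(0) space whose convex combination has a fixed point, this correspondence extends asymptotically from fixed points to entire orbits, once time is rescaled by the factor $\lambda(1-\lambda)$.}

In Section~\ref{sec:comp} we construct the composition $S$ associated to $T=(1-\lambda)T_1+\lambda T_2$. The key observation is that $S$ is a semi-implicit form of $T$: each half-step of $S$ solves the fixed point equation of $T$ with one of its two terms frozen. As a result, an orbit of $S$ traces a staircase in the product space of \cite{Sip18}, whose steps are worth $1/\lambda$ and $1/(1-\lambda)$ steps of $T$, respectively.

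In Section~\ref{sec:main} we prove the main result, Theorem~\ref{main}, and deduce that $T$ is strongly convergent if and only if $S$ is. For resolvents of two convex functions whose coupled energy is bounded below, Theorem~\ref{th-res} gives an explicit bound that needs no fixed point. In the case of two nonempty closed convex sets $A,B$, with $\Gamma := (1-\lambda)Id+\lambda P_B$, it says that for all $x \in A$ and {\it all} $n$,
$$d\Big(\big((1-\lambda)P_A+\lambda P_B\big)^n\,\Gamma x,\ \Gamma\,(P_A \circ P_B)^{\lfloor \lambda(1-\lambda)n \rfloor}x\Big) \leq (1+\sqrt2)\sqrt{d^2(x,B)-d^2(A,B)}.$$
Thus averaged projections follow the path of alternating projections, at a lower speed, and the error does not accumulate. We have not found Theorems~\ref{main} and~\ref{th-res} in the literature even for Hilbert spaces.

Section~\ref{sec:weights} examines the role of $\lambda$. For finitely many mappings with property $(P_2)$ and a common fixed point, Theorem~\ref{th-words} shows that the strong convergence of a mapping built from them by compositions and convex combinations depends only on the proportions in which they occur. Theorem~\ref{th-example} shows that it does depend on these proportions, so the rescaling in the definition of $S$ cannot be omitted.

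The transfer of convergence through approximate orbits goes back to Passty \cite{Pas81} and to Miyadera and Kobayasi \cite{MiyKob82}. G\"uler \cite{Gul91} used it to compare the proximal point algorithm with the gradient flow of the same function; see \cite{AlvPey09} for a general account. The two-index recursion in Lemma~\ref{interp} is of the type used by Crandall and Liggett \cite{CraLig71}, and its treatment by interpolating squared distances is in the spirit of \cite[Chapter 4]{AmbGigSav08}.

\section{The composition associated to a convex combination}\label{sec:comp}

In this section and the next, $(X,d)$ is a complete CAT(0) space, $T_1,T_2 : X \to X$ are nonexpansive, $\lambda \in (0,1)$ and
$$\mu := 1-\lambda, \qquad \kappa := \lambda\mu, \qquad T := \mu T_1 + \lambda T_2.$$
By \eqref{bus}, for fixed $x,y \in X$ the mappings $a \mapsto T_1(\mu a + \lambda y)$ and $b \mapsto T_2(\mu x + \lambda b)$ are strict contractions. We denote their fixed points by $S_1y$ and $S_2x$, so that
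\begin{equation}
S_1y = T_1(\mu S_1y + \lambda y), \qquad S_2x = T_2(\mu x + \lambda S_2x). \label{def-s}
\end{equation}
The {\it associated composition} and the change of variable that goes with it are
$$S := S_1 \circ S_2, \qquad \Gamma x := \mu x + \lambda S_2x.$$
Note that $T_2 \circ \Gamma = S_2$. In the setting of Theorem~\ref{th-wb}, with $T_i=J_{M_i}$, these are the two mappings that appear there. By \eqref{res-id}, if $T_1 = J_{\lambda f}$ and $T_2 = J_{\mu g}$, then $S_1 = J_f$ and $S_2 = J_g$. In particular, if $T_1=P_A$ and $T_2=P_B$, then $S = P_A \circ P_B$ for every $\lambda$.

We shall work in the space $X^2$ with the metric given by
$$d_\lambda^2((a,b),(a',b')) := \mu d^2(a,a') + \lambda d^2(b,b').$$
By \cite[Propositions 2.1 and 2.3]{Sip18}, this is a complete CAT(0) space, its geodesics are computed coordinatewise, and $Q(a,b) := (\mu a+\lambda b,\mu a + \lambda b)$ is the metric projection onto its diagonal. By \eqref{bus},
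\begin{equation}
d(\mu a + \lambda b,\mu a' + \lambda b') \leq d_\lambda((a,b),(a',b')). \label{comb}
\end{equation}
Put $U(a,b) := (T_1a,T_2b)$ and $\widehat T := U \circ Q$. If $(a_n,b_n) = \widehat T^n(a,b)$, then $\mu a_n + \lambda b_n = T^n(\mu a + \lambda b)$.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item The mappings $T$, $S_1$, $S_2$ and $\Gamma$ are nonexpansive.
\item If $T_1$ and $T_2$ are firmly nonexpansive, then each of $S$ and $\widehat T$ is a composition of two firmly nonexpansive mappings.
\item $Fix(\widehat T) = \{(x,S_2x) \mid x \in Fix(S)\} = \{(T_1u,T_2u) \mid u \in Fix(T)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y,y' \in X$, the function $\varphi(t) := d((1-t)y+tS_1y,(1-t)y'+tS_1y')$ is convex, and by \eqref{def-s} we have $\varphi(1) \leq \varphi(\mu)$. Hence $\varphi(1) \leq \varphi(t)$ for all $t \in [0,\mu]$, and in particular $S_1$ is nonexpansive. If $T_1$ is firmly nonexpansive, then \eqref{def-s} also gives $\varphi(1) \leq \varphi(t)$ for $t \in [\mu,1]$, so $S_1$ is firmly nonexpansive. The same argument applies to $S_2$. Now (i) follows from \eqref{bus}. For (ii), it remains to note that $Q$ is a projection and that $U$ inherits firm nonexpansivity coordinatewise.

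Finally, $(a,b) \in Fix(\widehat T)$ means that $a = T_1u$ and $b=T_2u$ for $u = \mu a + \lambda b$. By \eqref{def-s}, this is the same as $a = S_1b$ and $b = S_2a$, which gives (iii).
\end{proof}

The next lemma turns a local relation between two sequences into an estimate that is uniform in time. It is important that the bound is a product, since in the applications only one of the factors need be small.

\begin{lemma}\label{interp}
Let $(p_n)$, $(q_k)$ be sequences in a CAT(0) space $(Z,d)$ and put $Y(n,k) := d^2(p_n,q_k)$. Let $C \geq 0$, $\pi_k \in (0,1]$, $s_n \geq d(p_n,p_{n+1})$ and $s'_k \geq d(q_k,q_{k+1})$ be such that for all $n,k \in \N$,
$$Y(n+1,k+1) \leq (1-\pi_k)Y(n,k+1) + \pi_kY(n,k) + Cs_ns'_k.$$
Put $\sigma_k := \sum_{j<k} 1/\pi_j$, and assume that the two series below converge. Then, whenever $\sigma_k \leq n < \sigma_{k+1}$,
$$\min\{Y(n,k),Y(n,k+1)\} \leq Y(0,0) + (C+2)\Big(\sum_{j} s_j^2\Big)^{1/2}\Big(\sum_{j} \frac{(s'_j)^2}{\pi_j}\Big)^{1/2}.$$
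\end{lemma}

\begin{proof}
Let $\widetilde Y$ be the continuous function on $[0,\infty)^2$ which has the value $Y(i,j)$ at $(i,\sigma_j)$ and is affine in each variable separately on each rectangle $[i,i+1] \times [\sigma_j,\sigma_{j+1}]$. Suppose that $(t,t)$ is interior to this rectangle. Put $\alpha := t-i$, $\beta := \pi_j(t-\sigma_j)$ and
$$M := Y(i+1,j+1) - Y(i+1,j) - Y(i,j+1) + Y(i,j).$$
Then
$$\frac{d}{dt}\widetilde Y(t,t) = Y(i+1,j+1) - (1-\pi_j)Y(i,j+1) - \pi_jY(i,j) + (\pi_j\alpha+\beta-1)M.$$
Since $\alpha,\beta \in [0,1]$, we have $|\pi_j\alpha+\beta-1| \leq 1$, while $|M| \leq 2s_is'_j$ by \eqref{cs}. So the derivative is at most $(C+2)s_is'_j$. We integrate over $[0,n]$ and apply the Cauchy--Schwarz inequality for integrals, to get the stated bound for $\widetilde Y(n,n)$. This number is a convex combination of $Y(n,k)$ and $Y(n,k+1)$.
\end{proof}

For a self-mapping $R$ of a metric space and a point $x$ of that space, write
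$$\var_R(x) := \Big(\sum_{n=0}^\infty d^2(R^nx,R^{n+1}x)\Big)^{1/2}.$$
For $\widehat T$, this is computed in the metric $d_\lambda$. The following is our central estimate. It uses only that $T_1$ and $T_2$ are nonexpansive.

\begin{proposition}\label{compare}
Let $a,b,x \in X$ be such that $\var_{\widehat T}(a,b)$ and $\var_S(x)$ are finite. Then, for all $n \in \N$,
$$d\big(T^n(\mu a + \lambda b),\Gamma S^{\lfloor \kappa n \rfloor}x\big) \leq d(x,Sx) + \Big(d_\lambda^2((a,b),(x,S_2x)) + \frac{2}{\sqrt\kappa}\var_{\widehat T}(a,b)\var_S(x)\Big)^{1/2}.$$
\end{proposition}

\begin{proof}
Put $p_n = (a_n,b_n) := \widehat T^n(a,b)$, $x_m := S^mx$ and $y_m := S_2x_m$. Define a staircase in $X^2$ by
$$q_{2m} := (x_m,y_m), \qquad q_{2m+1} := (x_{m+1},y_m),$$
and let $Y(n,k) := d_\lambda^2(p_n,q_k)$. By the definition of $\widehat T$ and by \eqref{def-s},
\begin{align*}
a_{n+1} &= T_1(\mu a_n + \lambda b_n), & x_{m+1} &= T_1(\mu x_{m+1} + \lambda y_m),\\
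b_{n+1} &= T_2(\mu a_n + \lambda b_n), & y_m &= T_2(\mu x_m + \lambda y_m).
\end{align*}
Hence, by nonexpansivity and \eqref{comb}, for all $n$ and $m$,
$$d^2(a_{n+1},x_{m+1}) \leq Y(n,2m+1), \qquad d^2(b_{n+1},y_m) \leq Y(n,2m).$$
It follows that
\begin{align*}
Y(n+1,2m+1) &\leq \mu Y(n,2m+1) + \lambda Y(n,2m),\\
Y(n+1,2m+2) &\leq \lambda Y(n,2m+2) + \mu Y(n,2m+1).
\end{align*}
Thus Lemma~\ref{interp} applies in $(X^2,d_\lambda)$ with $C := 0$, $\pi_{2m} := \lambda$, $\pi_{2m+1} := \mu$, and with $s_n$, $s'_k$ equal to the step lengths of the two sequences. We have $\sigma_{2m} = m(1/\lambda+1/\mu) = m/\kappa$. Since $d(y_m,y_{m+1}) \leq d(x_m,x_{m+1})$, we also have
$$\sum_k \frac{(s'_k)^2}{\pi_k} = \sum_m \Big(\frac\mu\lambda d^2(x_m,x_{m+1}) + \frac\lambda\mu d^2(y_m,y_{m+1})\Big) \leq \frac1\kappa \var_S(x)^2.$$

Now fix $n$ and put $m := \lfloor \kappa n \rfloor$, so that $\sigma_{2m} \leq n < \sigma_{2m+2}$. By the lemma, the distance from $p_n$ to one of $q_{2m}$, $q_{2m+1}$, $q_{2m+2}$ is at most the square root in the statement. Each of these three points is within $d(x_m,x_{m+1}) \leq d(x,Sx)$ of $q_{2m}$. Finally, $d(T^n(\mu a+\lambda b),\Gamma x_m) \leq d_\lambda(p_n,q_{2m})$ by \eqref{comb}.
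\end{proof}

To apply this, we need the two variations to be finite. With a common fixed point, that is immediate from property $(P_2)$. Without one, we use the following auxiliary lemma.

\begin{lemma}\label{variation}
Let $F,G$ be firmly nonexpansive self-mappings of a CAT(0) space $(Z,d)$, let $R := G \circ F$ and let $p \in Fix(R)$. Then $\var_R(x) \leq 50\,d(x,p)$ for all $x \in Z$.
\end{lemma}

\begin{proof}
Write $x * y$ for the midpoint of $x$ and $y$, and put $\rho(x) := d(x,Rx)$. The function $\rho$ is $2$-Lipschitz and $\rho(Rx) \leq \rho(x)$.\\[1mm]

\noindent {\bf Claim:} If $x,y \in Z$ and $\eps := (d^2(x,y) - d^2(R^2x,R^2y))^{1/2}$, then $\rho(R(x*y)) \leq \rho(y) + 3\eps$.\\
{\bf Proof of claim:} For $z \in Z$, let $z^0,\dots,z^4$ stand for $z$, $Fz$, $Rz$, $FRz$, $R^2z$, and put $\bar z^i := z^i * z^{i+1}$. Let $m := x*y$ and $r := d(x,y)$, and fix $i \in \{0,1,2\}$. By nonexpansivity and \eqref{bus}, each of the three points
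$$\bar m^i, \qquad x^i * y^{i+1}, \qquad y^i * x^{i+1}$$
is within $r/2$ of both $\bar x^i$ and $\bar y^i$. By firm nonexpansivity,
$$d^2(\bar x^i,\bar y^i) \geq d^2(x^{i+1},y^{i+1}) \geq d^2(x^4,y^4) = r^2-\eps^2.$$
By \eqref{cat0}, the three points are therefore within $\eps/2$ of $\bar x^i * \bar y^i$, and so within $\eps$ of one another. Consider now the chain
$$\bar m^0, \quad y^0 * x^1, \quad x^1 * y^2, \quad y^1 * x^2, \quad x^2 * y^3, \quad \bar m^2.$$
Its first, third and fifth links have length at most $\eps$. By \eqref{bus}, the other two have lengths at most $\frac12 d(y^0,y^2)$ and $\frac12d(y^1,y^3)$, and both of these are at most $\frac12\rho(y)$. Using the firm nonexpansivity of $F$ once more, we get
$$\rho(Rm) = d(m^2,m^4) \leq d(m^1,m^3) \leq d(\bar m^0,\bar m^2) \leq \rho(y)+3\eps,$$
as claimed. \hfill $\blacksquare$\\[1mm]

Put $x_n := R^nx$, $r_n := d(x_n,p)$ and $b := r_0$; the sequence $(r_n)$ is nonincreasing. Fix $n$ and define
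$$y_0 := p, \qquad y_{k+1} := R(x_{n+k} * y_k), \qquad d_k := d(x_{n+k},y_k).$$
Then $d_{k+1} \leq d_k/2$ and $d(p,y_{k+1}) \leq d(p,y_k) + d_k/2$. Hence $d_k \leq 2^{-k}b$ and $d(p,y_k) + d_k \leq r_n$. Setting $d'_k := d(R^2x_{n+k},R^2y_k) \leq d_k$, we obtain
$$d'_k \geq r_{n+k+2} - d(p,y_k) \geq d_k - (r_n - r_{n+k+2}),$$
so that $d_k^2 - (d'_k)^2 \leq 2^{1-k}b(r_n-r_{n+k+2})$. Since $\rho(y_0) = 0$, applying the claim $n$ times gives
$$\rho(x_{2n}) \leq 2d_n + \rho(y_n) \leq 2^{1-n}b + 3\sum_{k=0}^\infty \big(2^{1-k}b(r_n-r_{n+k+2})\big)^{1/2}.$$
For each $k$ we have $\sum_n (r_n - r_{n+k+2}) \leq (k+2)b$. By Minkowski's inequality,
$$\Big(\sum_n \rho^2(x_{2n})\Big)^{1/2} \leq 3b + 3b\sum_{k=0}^\infty \sqrt{2^{1-k}(k+2)} \leq 33b,$$
because the last series has sum less than $10$. As $\rho(x_{2n+1}) \leq \rho(x_{2n})$, we conclude that $\var_R(x) \leq 33\sqrt2\,b \leq 50b$.
\end{proof}

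\section{Asymptotic results}\label{sec:main}

We first treat arbitrary firmly nonexpansive mappings, and then give the explicit bounds for resolvents and projections.

\begin{theorem}\label{main}
Let $(X,d)$ be a complete CAT(0) space, let $T_1,T_2 : X \to X$ be firmly nonexpansive and let $\lambda \in (0,1)$. Put $T := (1-\lambda)T_1+\lambda T_2$, and define $S$ and $\Gamma$ as in Section~\ref{sec:comp}. Assume that $Fix(T) \neq \emptyset$ or, equivalently, that $Fix(S) \neq \emptyset$. Then:
\begin{enumerate}[(i)]
\item for every $u \in X$, writing $u_j := T^ju$,
$$\lim_{j \to \infty}\ \sup_{n \in \N}\ d\big(u_{j+n},\ \Gamma S^{\lfloor \lambda(1-\lambda)n \rfloor}T_1u_j\big) = 0;$$
\item for every $x \in X$, writing $x_j := S^jx$,
$$\lim_{j \to \infty}\ \sup_{n \in \N}\ d\big(T^n\Gamma x_j,\ \Gamma x_{j+\lfloor \lambda(1-\lambda)n \rfloor}\big) = 0.$$
\end{enumerate}
\end{theorem}

\begin{proof}
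By Lemmas~\ref{basic} and~\ref{variation}, all orbits of $T$, $\widehat T$ and $S$ are bounded, and the functions $\var_{\widehat T}$ and $\var_S$ are bounded on bounded sets. Each of these functions tends to $0$ along the orbits of its own mapping, since there its square is the tail of a convergent series.

(i) Put $a_j := T_1u_j$ and $b_j := T_2u_j$. Then $u_{j+1} = \mu a_j + \lambda b_j$ and $(a_j,b_j) = \widehat T^j(a_0,b_0)$. Hence $\var_{\widehat T}(a_j,b_j) \to 0$, while $\var_S(a_j)$ stays bounded. By \eqref{comb}, we also have $\rho_j := d(u_j,u_{j+1}) \to 0$. From \eqref{def-s} and \eqref{bus} we get
$$d(b_j,S_2a_j) \leq d(u_j,\mu a_j + \lambda S_2a_j) \leq \rho_j + \lambda d(b_j,S_2a_j),$$
so that $d(b_j,S_2a_j) \leq \rho_j/\mu$. In the same way $d(a_j,S_1b_j) \leq \rho_j/\lambda$, and therefore $d(a_j,Sa_j) \leq \rho_j/\kappa$.

Apply Proposition~\ref{compare} with $(a,b) := (a_j,b_j)$ and $x := a_j$. Its right-hand side tends to $0$ as $j \to \infty$, so
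$$\sup_n d\big(u_{j+n+1},\Gamma S^{\lfloor \kappa n \rfloor}a_j\big) \to 0.$$
It remains to note that $d(u_{j+n},u_{j+n+1}) \leq \rho_j$.

(ii) Apply Proposition~\ref{compare} to the point $x_j$ and to $(a,b) := (x_j,S_2x_j)$, for which $\mu a + \lambda b = \Gamma x_j$. The term in $d_\lambda$ vanishes, $d(x_j,Sx_j) \leq \var_S(x_j) \to 0$, and $\var_{\widehat T}(x_j,S_2x_j)$ stays bounded.
\end{proof}

\begin{corollary}\label{cor-strong}
Let $T_1,T_2$ be firmly nonexpansive self-mappings of a complete CAT(0) space and let $\lambda \in (0,1)$. Then $T = (1-\lambda)T_1+\lambda T_2$ is strongly convergent if and only if its associated composition $S$ is strongly convergent.
\end{corollary}

\begin{proof}
If either mapping is strongly convergent, then it has a fixed point, so Theorem~\ref{main} applies.

Suppose that $S$ is strongly convergent, and let $u \in X$ and $\eps>0$. Choose $j$ such that the supremum in (i) is less than $\eps$. The sequence $(\Gamma S^{\lfloor \kappa n \rfloor}T_1u_j)_n$ converges, so all but finitely many of the points $u_n$ lie in a ball of radius $2\eps$. Thus $(u_n)$ is Cauchy.

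Suppose that $T$ is strongly convergent, and let $x \in X$. Since $\lfloor \kappa n \rfloor$ takes every value in $\N$, the same argument, now using (ii), shows that $(\Gamma x_m)$ converges. Hence so does $x_{m+1} = S_1T_2\Gamma x_m$.
\end{proof}

Firm nonexpansivity entered these proofs only in order to apply Lemma~\ref{variation}. We do not know whether Theorem~\ref{main} holds for all mappings with property $(P_2)$.

For resolvents, the variations are controlled by an energy. We then need neither that lemma nor a fixed point, and the constant depends on none of the data.

\begin{theorem}\label{th-res}
Let $(X,d)$ be a complete CAT(0) space, let $f,g : X \to (-\infty,+\infty]$ be proper, convex and lower semicontinuous, and assume that
$$E(a,b) := d^2(a,b) + 2f(a) + 2g(b)$$
is bounded below on $X^2$. Let $\lambda \in (0,1)$ and put
$$T := (1-\lambda)J_{\lambda f} + \lambda J_{(1-\lambda)g}, \qquad S := J_f \circ J_g, \qquad \Gamma := (1-\lambda)Id + \lambda J_g.$$
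Then, for every $x$ with $f(x)<\infty$ and every $n \in \N$,
$$d\big(T^n\Gamma x,\ \Gamma S^{\lfloor \lambda(1-\lambda)n \rfloor}x\big) \leq (1+\sqrt2)\sqrt{E(x,J_gx) - \inf E}.$$
\end{theorem}

\begin{proof}
As noted in Section~\ref{sec:comp}, $S$ and $\Gamma$ are the mappings associated to $T$. Put $\delta := E(x,J_gx)-\inf E$, $x_m := S^mx$ and $y_m := J_gx_m$. By \eqref{res-ineq},
$$d^2(x_m,x_{m+1}) \leq E(x_m,y_m) - E(x_{m+1},y_m) \leq E(x_m,y_m) - E(x_{m+1},y_{m+1}).$$
Hence $d(x,Sx) \leq \var_S(x) \leq \sqrt\delta$.

Next, let $(a,b)$ have finite energy, and put $u := \mu a + \lambda b$ and $(a',b') := \widehat T(a,b) = (J_{\lambda f}u,J_{\mu g}u)$. Since $d(u,a) = \lambda d(a,b)$ and $d(u,b) = \mu d(a,b)$, inequality \eqref{res-ineq} gives
\begin{align*}
\tfrac1\lambda d^2(a,a') &\leq \lambda d^2(a,b) + 2f(a) - \tfrac1\lambda d^2(u,a') - 2f(a'),\\
\tfrac1\mu d^2(b,b') &\leq \mu d^2(a,b) + 2g(b) - \tfrac1\mu d^2(u,b') - 2g(b').
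\end{align*}
We add these and use $d^2(a',b') \leq \frac1\lambda d^2(u,a') + \frac1\mu d^2(u,b')$, to obtain
$$\tfrac1\kappa d_\lambda^2((a,b),(a',b')) \leq E(a,b) - E(a',b').$$
Therefore $\var_{\widehat T}(x,J_gx) \leq \sqrt{\kappa\delta}$. Proposition~\ref{compare}, with $(a,b) := (x,J_gx)$, now gives the bound $\sqrt\delta + \sqrt{2\delta}$.
\end{proof}

\begin{corollary}\label{cor-proj}
Let $A,B$ be nonempty closed convex subsets of a complete CAT(0) space $(X,d)$ and let $\lambda \in (0,1)$. Put $T := (1-\lambda)P_A+\lambda P_B$, $S := P_A \circ P_B$ and $\Gamma := (1-\lambda)Id+\lambda P_B$. Then:
\begin{enumerate}[(i)]
\item for all $x \in A$ and $n \in \N$,
$$d\big(T^n\Gamma x,\ \Gamma S^{\lfloor \lambda(1-\lambda)n \rfloor}x\big) \leq (1+\sqrt2)\sqrt{d^2(x,B)-d^2(A,B)};$$
\item for all $u,x \in X$, $\sup_n d(T^nu,S^{\lfloor \lambda(1-\lambda)n \rfloor}x) < \infty$, even if the orbits are unbounded;
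\item $T$ is strongly convergent if and only if $S$ is; in particular, this does not depend on $\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{th-res} for indicator functions, and (iii) is a case of Corollary~\ref{cor-strong}. By nonexpansivity, it suffices to prove (ii) for $x \in A$ and $u = \Gamma x$. It then follows from (i), since $d(S^mx,\Gamma S^mx) \leq d(S^mx,B) \leq d(x,B)$ for all $m$.
\end{proof}

No other factor $\kappa'>0$ can replace $\kappa=\lambda(1-\lambda)$ in (i), even with a larger constant. To see this, take two lines through the origin of the Euclidean plane, at an angle $\phi$, and a unit vector $x \in A$. The bound in (i) is $O(\phi)$, and so is the distance from $S^mx$ to $\Gamma S^mx$. But $\|S^mx\| = \cos^{2m}\phi$, so for $n = \lfloor \phi^{-2} \rfloor$ the norms of $S^{\lfloor \kappa n \rfloor}x$ and $S^{\lfloor \kappa' n \rfloor}x$ tend to $e^{-\kappa}$ and $e^{-\kappa'}$ as $\phi \to 0$.

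\section{The role of the weights}\label{sec:weights}

For general mappings, the associated composition varies with $\lambda$. We shall now see that strong convergence can vary with it. We begin with a positive result, which allows any finite number of mappings but requires a common fixed point.

A {\it word} in the mappings $T_1,\dots,T_N$ is an expression built from them and from $Id$ by finitely many compositions and convex combinations $(1-t)V+tW$, with $t \in (0,1)$. Its {\it weight} is the vector in $\mathbb{R}^N$ determined as follows: $w(Id) := 0$, $w(T_i)$ is the $i$th basis vector, and
$$w(V \circ W) := w(V)+w(W), \qquad w((1-t)V+tW) := (1-t)w(V) + tw(W).$$

\begin{theorem}\label{th-words}
Let $(X,d)$ be a complete CAT(0) space and let $T_1,\dots,T_N : X \to X$ have property $(P_2)$ and a common fixed point. Let $V,W$ be words in them such that $w(V) = \theta w(W)$ for some $\theta>0$. Then $V$ is strongly convergent if and only if $W$ is.
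\end{theorem}

\begin{proof}
We may assume that $\theta \leq 1$ and that the weights are nonzero. Let $p$ be a common fixed point, and put $h_i(x,z) := d^2(T_ix,z)-d^2(x,z)$ and $\rho_i(x) := d(x,T_ix)$. Property $(P_2)$ gives $h_i(x,p) \leq -\rho_i^2(x)$. By \eqref{cs} and nonexpansivity,
\begin{equation}
h_i(x,z) \leq h_i(x,z') + 2\rho_i(x)d(z,z'), \qquad h_i(x,y) + h_i(y,x) \leq 2\rho_i(x)\rho_i(y). \label{h}
\end{equation}

To each word $V$ we attach a finite family of triples $(c_j,i_j,R_j)$, where $c_j>0$, $1 \leq i_j \leq N$ and $R_j : X \to X$. For $Id$ the family is empty, and for $T_i$ it consists of $(1,i,Id)$. For $V_1 \circ V_2$ we join the two families, replacing each $R_j$ of $V_1$ by $R_j \circ V_2$. For $(1-t)V_1+tV_2$ we join them after multiplying their coefficients $c_j$ by $1-t$ and by $t$, respectively. Put $s_V(x) := \sum_j \rho_{i_j}(R_jx)$. By induction, using \eqref{cat0}, we have $\sum_{i_j=i}c_j = w_i(V)$ and
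$$d^2(Vx,z) - d^2(x,z) \leq \sum_j c_jh_{i_j}(R_jx,z), \qquad d(x,Vx) \leq s_V(x), \qquad d(x,R_jx) \leq s_V(x).$$
Taking $z := p$, we get $s_V^2(x) \leq (\sum_j 1/c_j)(d^2(x,p)-d^2(Vx,p))$. Hence
$$\eta_V(x) := \Big(\sum_n s_V^2(V^nx)\Big)^{1/2}$$
is bounded on bounded sets and tends to $0$ along each orbit of $V$.

Let $(c'_l,i'_l,R'_l)$ be the family of $W$, and put $c := \sum_j c_j$. Since $w(V) = \theta w(W)$,
\begin{align*}
&d^2(Vx,y)-d^2(x,y) + \theta\big(d^2(x,Wy)-d^2(x,y)\big)\\
&\qquad \leq \sum_{(j,l):\,i_j=i'_l} \frac{c_jc'_l}{w_{i_j}(W)}\big(h_{i_j}(R_jx,y) + h_{i_j}(R'_ly,x)\big) \leq 6c\,s_V(x)s_W(y).
\end{align*}
For the last step, we replaced the second arguments $y$ and $x$ by $R'_ly$ and $R_jx$, using the first inequality in \eqref{h}, and then applied the second one. By \eqref{cs}, it follows that
$$d^2(Vx,Wy) \leq (1-\theta)d^2(x,Wy) + \theta d^2(x,y) + (6c+2)s_V(x)s_W(y).$$
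We may thus apply Lemma~\ref{interp} to $p_n := V^nx$ and $q_k := W^kx$, with $\pi_k := \theta$. As $d(q_k,q_{k+1}) \to 0$, it yields
$$\limsup_{n \to \infty} d^2\big(V^nx,W^{\lfloor \theta n \rfloor}x\big) \leq (6c+4)\eta_V(x)\eta_W(x).$$
The right-hand side tends to $0$ when $x$ runs along an orbit of $V$, and also when it runs along an orbit of $W$. We conclude as in the proof of Corollary~\ref{cor-strong}.
\end{proof}

The common fixed point cannot be dropped from this statement. Lytchak and Petrunin \cite{LytPet21} constructed a compact CAT(0) space and a composition $W$ of three projections which reverses a segment isometrically. This $W$ has a fixed point $p$ but is not strongly convergent. On the other hand, $V := \frac12Id+\frac12W$ satisfies $d^2(Vx,p) \leq d^2(x,p)-\frac14d^2(x,Wx)$ for every such $p$, so it is strongly convergent by compactness.

Our last result shows that the weights matter. As in \cite{GenLin75,Hun04}, the divergent orbits will travel slowly from each basis vector to the next.

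\begin{theorem}\label{th-example}
Let $\Lambda \subseteq (0,1)$ be a nonempty countable union of closed intervals, which are allowed to be single points. Then there are firmly nonexpansive self-mappings $T_1,T_2$ of a separable Hilbert space, both fixing $0$, such that for $\lambda \in (0,1)$ the mapping $(1-\lambda)T_1+\lambda T_2$ is strongly convergent if and only if $\lambda \notin \Lambda$.
\end{theorem}

\begin{proof}
By dominated convergence, a countable Hilbert direct sum of nonexpansive mappings fixing $0$ is strongly convergent if and only if each summand is. Such sums also preserve firm nonexpansivity. So we may assume that $\Lambda = [\alpha,\beta]$.

Let $(e_k)_{k \geq 0}$ be the standard basis of $\ell^2$ and let $K$ be the cone of nonnegative sequences, so that $P_K$ takes positive parts coordinatewise. Put $\delta_k := 2^{-(k+3)^2}$ for $k \geq -1$. For $\lambda \in [0,1]$ and $k \geq 0$, put
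$$s_k := \frac{\delta_k}2\Big(\beta-\lambda+\frac1{k+1}\Big) \ \text{ if $k$ is even}, \qquad s_k := \frac{\delta_k}2\Big(\lambda-\alpha+\frac1{k+1}\Big) \ \text{ if $k$ is odd}.$$
Then $|s_k| \leq \delta_k$. Define linear operators by
$$De_k := 16\delta_{k-1}^2e_k, \qquad \Omega_\lambda e_k := s_ke_{k+1} - s_{k-1}e_{k-1}, \qquad R_\lambda := Id - D + \Omega_\lambda,$$
where the term in $e_{-1}$ is omitted. The operator $\Omega_\lambda$ is skew-symmetric, $\|\Omega_\lambda x\|^2 \leq \frac14\langle Dx,x \rangle$ and $\|Dx\|^2 \leq \frac1{16}\langle Dx,x \rangle$. Hence
$$\|x-R_\lambda x\|^2 \leq \langle Dx,x \rangle = \langle x - R_\lambda x,x \rangle,$$
which means that $R_\lambda$ is firmly nonexpansive. Since we are in a Hilbert space, the mappings
$$T_1 := \tfrac12(P_K+R_0), \qquad T_2 := \tfrac12(P_K+R_1)$$
are firmly nonexpansive as well. As $R_\lambda$ is affine in $\lambda$, we have $(1-\lambda)T_1+\lambda T_2 = \frac12(P_K+R_\lambda)$. By Theorem~\ref{th-words}, this mapping is strongly convergent if and only if $F := P_K \circ R_\lambda$ is.

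Suppose first that $\lambda \notin [\alpha,\beta]$. Then $s_k \leq 0$ for infinitely many $k$. For such a $k$, let $\Pi$ be the orthogonal projection onto the coordinates of index greater than $k$. If $x \in K$, then coordinatewise
$$\Pi R_\lambda x = \Pi R_\lambda \Pi x + s_k\langle x,e_k\rangle e_{k+1} \leq \Pi R_\lambda \Pi x.$$
Taking positive parts, we get $\|\Pi Fx\| \leq \|\Pi x\|$. Every orbit of $F$ is bounded and lies in $K$ after one step, so it has uniformly small tails and is relatively compact. It converges weakly by Theorem~\ref{th-delta}, and therefore strongly.

Suppose now that $\lambda \in [\alpha,\beta]$, so that $\delta_k/(2k+2) \leq s_k \leq \delta_k$. Fix $k \geq 1$ and put
$$N_k := \lceil \pi/(2s_k) \rceil, \qquad \phi_k := \pi/(2N_k), \qquad c(\phi) := (\cos\phi)e_k + (\sin\phi)e_{k+1}.$$
Then $N_k \leq 4(k+1)/\delta_k$ and $0 \leq s_k-\phi_k \leq s_k^2$. For $0 \leq \phi \leq \pi/2-\phi_k$ we have
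$$R_\lambda c(\phi) = c(\phi) + s_kc'(\phi) - Dc(\phi) + s_{k+1}(\sin\phi)e_{k+2} - s_{k-1}(\cos\phi)e_{k-1}.$$
Deleting the last term does not change the image under $P_K$. Since $c(\phi+\phi_k) \in K$ and $P_K$ is nonexpansive,
$$\|Fc(\phi) - c(\phi+\phi_k)\| \leq s_k^2 + \tfrac12\phi_k^2 + 16\delta_{k-1}^2 + \delta_{k+1} \leq 18\delta_{k-1}^2+\delta_{k+1}.$$
As $F$ is nonexpansive, adding up these errors over $N_k$ steps gives
$$\|F^{N_k}e_k - e_{k+1}\| \leq \zeta_k := 4(k+1)\frac{18\delta_{k-1}^2+\delta_{k+1}}{\delta_k}.$$
The series $\sum \zeta_k$ converges, so there is a $k$ with $\sum_{j \geq k}\zeta_j < \frac12$. For each $j>k$, the orbit of $e_k$ is then within $\frac12$ of $e_j$ at time $N_k+\dots+N_{j-1}$. It is therefore not a Cauchy sequence.
\end{proof}

Taking $\Lambda := \mathbb{Q} \cap (0,1)$, we obtain two firmly nonexpansive mappings whose convex combination is strongly convergent exactly for irrational $\lambda$. By Theorem~\ref{th-words}, no finite composition that involves both of them is strongly convergent. In particular, $S$ cannot be replaced by $T_1 \circ T_2$ in Corollary~\ref{cor-strong}.

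\begin{thebibliography}{99}

\bibitem{AlvPey09} F. \'Alvarez, J. Peypouquet, Asymptotic almost-equivalence of abstract evolution systems. arXiv:0904.2157, 2009.

\bibitem{AmbGigSav08} L. Ambrosio, N. Gigli, G. Savar\'e, {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem{AriLeuLop14} D. Ariza-Ruiz, L. Leu\c stean, G. L\'opez-Acedo, Firmly nonexpansive mappings in classes of geodesic spaces. {\it Trans. Amer. Math. Soc.} 366, 4299--4322, 2014.

\bibitem{AriLopNic15} D. Ariza-Ruiz, G. L\'opez-Acedo, A. Nicolae, The asymptotic behavior of the composition of firmly nonexpansive mappings. {\it J. Optim. Theory Appl.} 167, 409--429, 2015.

\bibitem{Bac14} M. Ba\v c\'ak, {\it Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, 2014.

\bibitem{BauCom17} H. H. Bauschke, P. L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Second edition, Springer, 2017.

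\bibitem{BauMatRei04} H. H. Bauschke, E. Matou\v skov\'a, S. Reich, Projection and proximal point methods: convergence results and counterexamples. {\it Nonlinear Anal.} 56, 715--738, 2004.

\bibitem{BauTun26} H. H. Bauschke, T. T. Tung, A family of alternating projection examples whose Ces\`aro means fail to converge strongly. arXiv:2611.14829, 2026.

\bibitem{BerNik08} I. D. Berg, I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces. {\it Geom. Dedicata} 133, 195--218, 2008.

\bibitem{CraLig71} M. G. Crandall, T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces. {\it Amer. J. Math.} 93, 265--298, 1971.

\bibitem{GenLin75} A. Genel, J. Lindenstrauss, An example concerning fixed points. {\it Israel J. Math.} 22, 81--86, 1975.

\bibitem{Gul91} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization. {\it SIAM J. Control Optim.} 29, 403--419, 1991.

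\bibitem{Hun04} H. S. Hundal, An alternating projection that does not converge in norm. {\it Nonlinear Anal.} 57, 35--61, 2004.

\bibitem{LytPet21} A. Lytchak, A. Petrunin, Cyclic projections in Hadamard spaces. arXiv:2104.09026, 2021.

\bibitem{MiyKob82} I. Miyadera, K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces. {\it Nonlinear Anal.} 6, 349--365, 1982.

\bibitem{Pas81} G. B. Passty, Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. {\it Houston J. Math.} 7, 103--110, 1981.

\bibitem{ReiZal17} S. Reich, R. Zalas, The optimal error bound for the method of simultaneous projections. {\it J. Approx. Theory} 223, 96--107, 2017.

\bibitem{Sip18} A. Sipo\c s, The asymptotic behaviour of convex combinations of firmly nonexpansive mappings. arXiv:1802.08476, 2018.

\bibitem{WanBau10} X. Wang, H. H. Bauschke, Compositions and averages of two resolvents: relative geometry of fixed points sets and a partial answer to a question by C. Byrne. arXiv:1003.4793, 2010.

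\end{thebibliography}

\end{document}
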